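# Balanced Dynamic Clustering with Constant Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size constraints are usually seen as an obstacle in online clustering. We show that balance is what makes a clustering cheap to maintain. An adversary inserts and deletes points in an arbitrary metric space, and the $n$ current points must be kept in exactly $k$ clusters. We give a deterministic algorithm that keeps all cluster sizes within a factor $1\pm\varepsilon$ of $n/k$ and reassigns an amortized constant number of points per update. Its cost is always within a constant factor of the best perfectly balanced clustering, for $k$-median, $k$-means and $k$-center at once. Both constants depend only on $\varepsilon$. For $k$-median and $k$-means, a second algorithm matches any offline approximation ratio up to a factor $1+\varepsilon$, with $O_\varepsilon(\log n)$ amortized reassignments. Both results extend to any fixed degree of skewness. In contrast, every bounded ratio needs $\Omega(n/k)$ reassignments per update if the benchmark may use arbitrarily small clusters.

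**Keywords:** Capacitated Clustering, Balanced Clustering, Online Algorithm, Fully Dynamic Algorithm, Recourse

## 1 Introduction

Many applications of clustering need groups that are both coherent and of similar size. Gupta et al. [14] study this requirement online. Their example is a wholesaler who divides consumers among salespersons: workloads should be even, and moving a consumer to another salesperson is costly.

Their algorithm, COCA, assigns arriving points irrevocably under a capacity $\alpha n/k$. It leaves part of this goal unmet. The number of centers may exceed $k$ by factors logarithmic in $n$ and in the aspect ratio, so many clusters may be nearly empty. The capacity is an input, although it depends on the unknown final $n$. Finally, no consumer ever leaves. Irrevocable decisions cannot give a bounded ratio with exactly $k$ clusters [16], and [14] names the minimization of reassignments as a future direction.

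We therefore ask: *how many reassignments are needed to keep exactly $k$ balanced, near-optimal clusters at every moment, while points arrive and depart?*

For ordinary $k$-means the answer is discouraging. One remote point that repeatedly appears and disappears forces a whole cluster to be relabeled each time. Balance forbids giving that point its own cluster, but it creates other difficulties. Size constraints pass changes from cluster to cluster, and fixing the number of clusters couples distant regions. Periodic recomputation fails, because one deletion can reduce the optimum by an unbounded factor. Our **contributions** are as follows.

1. We maintain exactly $k$ nearly balanced clusters with a constant ratio for all $p$-norm objectives and constant amortized reassignments (Theorem 7). Neither constant depends on $n$, $k$, the dimension or the aspect ratio.

2. For each finite $p$, we turn any offline $\lambda$-approximation into a dynamic $(1+\varepsilon)\lambda$-approximation with $O(\log n)$ amortized reassignments (Theorem 8). With unrestricted computation, the ratio is $1+\varepsilon$.

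3. We show that both hypotheses are needed: bounded skewness and, for $p>1$, some slack in the sizes (Theorem 9).

4. Our main tool is a bound on how often nearest-neighbor radii can change substantially in any metric space (Lemma 2). It is what removes the aspect ratio.

**Organization:** Section 2 discusses earlier work, and Section 3 develops the tools. Section 4 treats small clusters and Section 5 treats all sizes. Section 6 improves the ratio. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

**Irrevocable clustering:** Liberty et al. [16] and Gupta et al. [14] open extra centers. Moseley et al. [18] keep $k$ clusters, but need an upper bound on the optimum in advance and obtain a ratio that grows with $k$. These works allow only insertions.

**Consistent centers:** Lattanzi and Vassilvitskii [15] proposed counting changes to the set of centers. Under insertions, nearly linear bounds in $k$ are known for a constant ratio [9] and for ratio $1+\varepsilon$ [5]. Fully dynamic results exist for $k$-median [2, 8] and $k$-center [10]. They impose no size constraints, and one center change may reassign many points.

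**Consistent assignments:** The works [4, 11] optimize a single transition under a reassignment budget. For facility location, polylogarithmic client recourse is known under insertions [12] and in the fully dynamic model [3]. There, neither the number nor the size of the clusters is constrained.

**Size constraints:** Distributed and streaming algorithms [1, 7] summarize the data but do not control reassignments. The closest dynamic result is by Epasto et al. [6]. They implicitly maintain a minimum-size clustering for the maximum-radius objective in doubling metrics. The number of clusters is free, and the update time depends on the minimum size, the dimension and the aspect ratio. We know of no earlier nontrivial reassignment bound for fully dynamic balanced $k$-median or $k$-means.

**Borrowed ideas:** Local density radii are standard in facility location and minimum-size clustering [17, 6]. Moving points to representatives before solving a constrained problem underlies mapping coresets [1]. Separating scales by gaps and rebuilding each range periodically is adapted from dynamic matching [13].

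## 3 Preliminaries

Let $X$ be a multiset in a metric space $(\mathcal M,d)$, and let $n=|X|$. Initially $X$ is empty, and each *update* inserts or deletes one point. A *clustering* gives each point a label in $[k]$ and each label a center in $\mathcal M$. Centers may coincide and need not be current data points. We write $\phi(x)$ for the center of $x$.

**Definition 1** (Objective Cost). *For $1\le p\le\infty$, $W(\phi)$ is the $p$-norm of the vector $(d(x,\phi(x)))_{x\in X}$.*

The values $p=1,2,\infty$ give $k$-median, $k$-means and $k$-center.

**Definition 2** (Balance). *For $\alpha\ge1$, a clustering is $\alpha$-balanced if all sizes lie between $\lfloor n/(\alpha k)\rfloor$ and $\lceil\alpha n/k\rceil$. An optimal $\alpha$-balanced clustering of the current set is denoted by $\phi^*$, and its cost by $W^*$.*

For $\alpha=1$ and $k\mid n$, this is the uniform-capacity benchmark of [14].

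**Definition 3** (Reassignment). *A point is reassigned when its label or the location of its center changes. A quantity is amortized $C$ if its total over the first $N$ updates is at most $CN$, for every $N$.*

We use two conventions.

- Subroutines receive updates in batches. Their guarantees apply at the end of each batch.
- For an integer range $I=[L,U]$, an *$I$-clustering* has all $k$ sizes in $I$. A set is *$I$-feasible* if its size lies in $[kL,kU]$.

Let $\beta_I(X,r)$ be the minimum, over $I$-clusterings, of the number of points farther than $r$ from their centers. Call $\phi$ *$C$-dominated by $I$* if
$$\#\{x:d(x,\phi(x))>Cr\}\le C\beta_I(X,r)\quad\text{for all }r\ge0.$$
For finite $p$, integration then gives
$$W(\phi)^p\le C^{p+1}\Psi_I(X),\qquad \Psi_I(X):=\int_0^\infty pr^{p-1}\beta_I(X,r)\,dr.\tag{1}$$
Every $I$-clustering $\phi'$ satisfies $\Psi_I(X)\le W(\phi')^p$, so $W(\phi)\le C^2W(\phi')$ for $C\ge1$. For $p=\infty$, the same bound follows by taking $r=W(\phi')$.

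**Claim 1.** *If two $I$-feasible sets differ by $z$ updates, their values of $\beta_I(\cdot,r)$ differ by at most $z$.*

*Proof.* Remove the deleted points and put the new points in clusters with room. Then fill clusters below $L$ from clusters above $L$. This takes at most one move per deleted point. □

For a dynamic set $V$, let $r_j(y)$ be the radius of the smallest closed ball around $y$ that holds $j$ points of $V$. Put $r_0=0$, and $r_j=\infty$ if $|V|<j$. Each finite $r_j$ is 1-Lipschitz in $y$.

Let $1\le b\le b'$. A *$(b,b')$-episode* of $y$ is a time interval throughout which $y\in V$, such that $\rho=r_b(y)$ is finite at its start and $r_{b'}(y)<\rho/8$ at its end.

**Lemma 2.** *Suppose $V$ starts empty and receives $N$ insertions and any number of deletions. Consider a family of $(b,b')$-episodes in which episodes of the same point overlap at most in endpoints. It has at most $6b'N/(b'-b+1)$ members. The same bound holds for time-reversed episodes.*

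*Proof.* For a running episode of $y$, set $g(r)=\max(0,1-4r/\rho)$, and give it the potential $\sum_{j=b}^{b'}g(r_j(y))$. This starts at zero and ends above $(b'-b+1)/2$. Deletions cannot raise it. So it suffices to show that inserting a point $z$ raises the total potential by at most $3b'$.

Measure all radii before the insertion, and let $D=r_{b'}(z)$ and $\delta=d(y,z)$. The $j$-th term rises by $g(\max(r_{j-1}(y),\delta))-g(\max(r_j(y),\delta))$. These differences telescope, and $r_{b'}(y)\le\delta+D$. Hence the episode gains at most
$$g(\delta)-g(\delta+D)\le\min(1,4D/\rho).$$
It gains nothing unless $\delta<\rho/4$ and $D>0$, which we now assume.

**Case 1:** $\rho\le4D$. Then $\delta<D$, which holds for fewer than $b'$ points. Their total gain is at most $b'$.

**Case 2:** $2^{i+2}D<\rho\le2^{i+3}D$ for some $i\ge0$. For fixed $i$, the points concerned are at pairwise distance less than $2^{i+2}D$. Take the one whose episode started last. At that time all these points were present, at distance less than $\rho=r_b$ from it. So there are fewer than $b$ of them, and each gains at most $2^{-i}$.

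The total gain is at most $b'+2b\le3b'$. For reversed episodes, insert the final set and then run the sequence backwards. This process also has $N$ insertions. □

**Lemma 3** (Lazy radii). *One can maintain values $\rho(x)$ with $\rho(x)/8\le r_m(x)\le8\rho(x)$ for all $x\in V$, using amortized $O(m)$ resets.*

*Proof.* Set $\rho(x)=r_m(x)$ on insertion and whenever the inequalities fail. A reset between finite values ends an $(m,m)$-episode or a reversed one, so Lemma 2 applies. In each batch, fewer than $m$ surviving points are reset to or from $\infty$. □

**Lemma 4** (Anchors). *Let $a\ge1$ be an integer, and suppose that after each batch $V$ is empty or has at least $16a$ points. One can attach every $x\in V$ to a location, called an anchor, within distance $400\,r_{16a}(x)$, so that every anchor has at least $a$ points. The amortized number of attachments is $O(1)$.*

*Proof.* Let $b=4a$. After each batch, apply the following rules while possible.

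1. Remove an anchor with fewer than $a$ points, and detach its points.
2. Suppose $x$ is unattached or is farther than $400\,r_{4b}(x)$ from its anchor. Let $r=r_{2b}(x)$. If no anchor lies within $50r$ of $x$, open one at a point $y\in V$ minimizing $r_b(y)+d(x,y)/2$, and let it *seize* the $b$ points nearest to $y$. Then attach $x$ to an anchor within $50r$.

Comparing $y$ with $x$ gives $r_b(y)+d(x,y)/2\le r$. So $y$ and each seized point $z$ lie within $2r$ of $x$. Comparing $y$ with $z$ gives $r_b(z)\ge r_b(y)/2$. So $z$ lies within $2r_b(z)$ of its new anchor.

At a seizure, $r_{2b}(z)\le3r$, and the previous anchor of $z$, if any, is farther than $48r$ from $z$. If that anchor had also seized $z$, then $r_b(z)>24r$ at the earlier time. Thus two consecutive seizures of $z$ bound a $(b,2b)$-episode.

After an attachment of either kind, a point $x$ is within $50\,r_{2b}(x)$ of its anchor. So applying Rule 2 to an attached point ends a $(2b,4b)$-episode. By Lemma 2, each of these two kinds of episode occurs at most $12N$ times.

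Let $S$ count seizures and $P$ count applications of Rule 2. There are $S/b$ openings, hence at most $S/4$ detachments. Classifying each attachment by the preceding event at the same point gives
$$P\le N+S/4+12N,\qquad S\le N+S/4+P+12N.$$
Therefore $S\le52N$ and $P\le26N$. This also proves termination. □

## 4 Small-Cluster Algorithm (SCA)

We begin with a fixed range $[\ell,u]$, where $2\le\ell\le u$, and allow losses polynomial in $u$. The input $V$ is $[\ell,u]$-feasible after each batch. Set $a=6u^2$ and $m=16a$. SCA clusters isolated parts of $V$ separately when it can. It sends the other parts to a pool, where the number of clusters is flexible.

**Cells:** Maintain lazy radii $\rho$ for $r_m$. Join $x$ and $y$ if $d(x,y)<\min(\rho(x),\rho(y))/(16m)$. The connected components are the *cells*. For a cell $S$, let $R(S)=\max_{x\in S}\rho(x)$.

**Ranges:** For $0\le t<R(S)$, split $S$ into *$t$-components* by joining points at distance at most $t$. If their sizes are $w_1,w_2,\dots$, put
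$$K_S(t)=\sum_i\big[\lceil w_i/u\rceil,\lfloor w_i/\ell\rfloor\big].$$
This sum is empty if any summand is empty. Its integers are the numbers of $[\ell,u]$-sized clusters into which $S$ can be divided without crossing $t$-components. For $t\ge R(S)$, put
$$K_S(t)=\big[\,|S|/(u+\tfrac12),\ |S|/(\ell-\tfrac12)\,\big].$$
The interval $K_S(t)$ grows with $t$. Let $t_S^0$ be the first value at which it is nonempty.

**Thresholds:** An *upper step* of $S$ is a value $t>t_S^0$ at which $\max K_S$ increases. A *lower step* is one at which $\min K_S$ decreases. Sort the upper steps of all cells by value, with a fixed rule for ties, and do the same for the lower steps.

Start with $t_S=t_S^0$. Applying a step raises $t_S$ to at least its value. Find the shortest prefix of upper steps that gives $\sum_S\max K_S(t_S)\ge k$. Independently, find the shortest prefix of lower steps that gives $\sum_S\min K_S(t_S)\le k$. Both exist by feasibility. After applying both,
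$$k\in\sum_SK_S(t_S).\tag{2}$$
A cell is *open* if $t_S=R(S)$. If $|V|<m$, then $V$ is a single cell with $R=\infty$. It is never open, since $k\in K_V(\operatorname{diam}V)$.

**Pool:** Points of open cells are *seeds*. Maintain lazy radii $\rho'$ for $r_m$ measured within the set of seeds. A seed $x$ is *lonely* if $\rho'(x)>128\rho(x)$. A lonely seed *recruits* the cells of its $m$ nearest points in $V$, with ties broken by insertion order. The *pool* $P$ is the union of the open and the recruited cells. It is empty or has at least $m$ points.

**Units:** Apply Lemma 4 to $P$, and divide the points of each anchor into *blocks* of size in $[a,2a)$. A *unit* is a block or a cell outside $P$. A cell has range $K_S(t_S)$. A block of size $w$ has range $[\lfloor w/(u+\frac12)\rfloor,\lceil w/(\ell-\frac12)\rceil]$.

**Algorithm 1** SCA, after each batch

1. Update the cells, thresholds, pool and anchors.
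2. At each anchor, redivide the newcomers and the blocks that lost points. Include one further block if needed.
3. Keep the *quota* of each unchanged unit. Give each other unit any integer quota in its range.
4. Change quotas by one at a time, within their ranges, until they sum to $k$.
5. Divide each affected unit into its quota of clusters, reusing the freed labels. Split a block evenly, with all centers at its anchor. Split a cell within its $t_S$-components, with centers at cluster members.

### 4.1 Theoretical Results

**Theorem 5.** *SCA maintains an $[\ell-1,u+1]$-clustering that is $\operatorname{poly}(u)$-dominated by $[\ell,u]$. It makes amortized $\operatorname{poly}(u)$ reassignments.*

*Proof.* **Step 1: Sizes.** A block has $w\ge6u^2\ge(u+1)(2u+1)$ points. Hence each quota $q$ in its range satisfies $q(\ell-1)\le w\le q(u+1)$. The sum of the block ranges contains $[|P|/(u+\frac12),|P|/(\ell-\frac12)]$, which contains $\sum_{S\subseteq P}K_S(t_S)$. By (2), quotas summing to $k$ exist.

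**Step 2: Geometry of cells.** Assume $|V|\ge m$. Take a connected set of at most $m$ points in the cell graph, and let $\bar r$ be the largest $r_m$ in it. Each edge is shorter than $\bar r/(2m)$. So if there is an edge, the diameter is less than $\bar r/2$, and the set cannot have $m$ points.

Thus every cell $S$ has fewer than $m$ points, and $r_m$ varies by at most a factor 2 on it. For $x\in S$,
$$\operatorname{diam}S\le r_m(x),\qquad R(S)/16\le r_m(x)\le8R(S).$$
For $y\notin S$, we have $d(x,y)\ge(r_m(x)-d(x,y))/(128m)$. With $\kappa=4128m$, this gives
$$d(x,y)\ge 2R(S)/\kappa.\tag{3}$$

**Step 3: Few cells have large thresholds.** Fix $r\ge0$, let $t=\kappa r$, and take a clustering attaining $\beta=\beta_{[\ell,u]}(V,r)$. Call a cluster *clean* if all its points are within $r$ of its center, and *dirty* otherwise. There are at most $\beta$ dirty clusters, holding at most $u\beta$ points.

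Call $S$ *high* if $R(S)>t$. By (3), a clean cluster that meets a high cell lies inside it, and in fact inside one $t$-component. Put $J_S=K_S(\max(t,t_S^0))$. We count the clean clusters.

- A high cell meeting no dirty cluster is a union of clean clusters. Their number lies in $K_S(t)$, so $t_S^0\le t$.
- There are at most $u\beta$ other high cells. In each, the number of clean clusters is within $m$ of $J_S$.
- If the remaining cells hold $w$ points, they contain between $w/u-\beta$ and $w/\ell$ clean clusters. This number is within $\beta$ of the sum of their $J_S$.

So $k$ is within $(2+um)\beta$ of $\sum_SJ_S$. Applying all steps of value at most $t$ produces exactly the intervals $J_S$. Each further step moves an endpoint by at least $1/(u(2u+1))\ge1/m$. Hence each chosen prefix has at most $m(2+um)\beta$ steps of value above $t$. At most $u\beta$ cells have $t_S^0>t$. Therefore
$$\#\{S:t_S>\kappa r\}\le\operatorname{poly}(u)\,\beta.\tag{4}$$

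**Step 4: Cost.** Write $r_m^P$ for the radius measured in $P$. Let $x$ be a seed in the cell $S$. If $x$ is not lonely, then $r_m^P(x)\le8\rho'(x)\le1024R(S)$.

If $x$ is lonely, then $r_m^P(x)=r_m(x)$. Each of its $m$ nearest points $z$ has $r_m(z)\le2r_m(x)$. So every point $y$ in a cell recruited by $x$ has $d(x,y)\le3r_m(x)$, and $r_m^P(y)\le4r_m(x)\le32R(S)$.

Charge each pool point to its own cell if that is open, and otherwise to the cell of a recruiter. Charge each other point to its own cell. A cell $S$ is charged by $O(m^3)$ points. Each is within $O(m)\,t_S$ of its center, by Lemma 4 or by the diameter of a $t_S$-component. Domination now follows from (4).

**Step 5: Reassignments.** We show that each layer multiplies the amortized number of changes by $\operatorname{poly}(u)$.

An update, or a reset of $\rho$, changes only the edges at one point. Cells have fewer than $m$ points before and after a batch. So each such event accounts for $O(m)$ points in changed cells.

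Suppose $z$ cells are created or destroyed. At any position in a sorted list of steps, the sum of the endpoints changes by at most $zm$. Each step contributes at least $1/m$, so the end of the prefix passes $O(zm^2)$ surviving steps. This bounds the changes of thresholds and seeds. Lemma 3 then bounds the changes in loneliness.

A lonely seed $x$ has fewer than $m$ seeds within distance $2r_m(x)$. So any point is among the $m$ nearest points of fewer than $m$ lonely seeds. Otherwise, the one with the largest $r_m$ would have all of them within $2r_m$. The list of a seed that stays lonely changes only if its old list contains a deleted point or its new list contains an inserted one. Hence each update changes fewer than $m$ such lists. This bounds the changes to $P$.

Lemma 4 bounds the attachments, and each attachment or departure affects $O(a)$ points in blocks. Finally, $z$ created or destroyed units disturb the sum of quotas by $O(zm)$. Each quota correction reclusters fewer than $m$ points. □

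## 5 Balanced Dynamic Clustering Algorithm (BDCA)

We now remove the dependence on the cluster size by packing points into *atoms* of nearly equal size. Fix $\eta\le1/64$ with $1/\eta$ an integer. Fix a range $I=[L,U]$ with $L\ge1/\eta$, and let $I^+$ be the set of integers in $[(1-7\eta)L,(1+7\eta)U]$.

If $L<\eta^{-3}$, we run SCA directly. Otherwise, set
$$s=\lceil\eta^2L\rceil,\quad a=\frac s\eta,\quad \ell=\Big\lfloor\frac{(1-\eta)L}{(1+3\eta)s}\Big\rfloor,\quad u=\Big\lceil\frac U{(1-\eta)^2s}\Big\rceil.$$
Then $\eta s\ge1$, $16a\le L/2$, $\ell\ge2$ and $u=O(U/(\eta^2L))$.

**Algorithm 2** BDCA for the range $I$, after each batch

1. Update anchors for $X$ by Lemma 4, with parameter $a$.
2. *Repack* each anchor that is new, or that more than $\eta s$ points have joined or left since it was last repacked. If it has $w$ points, form $\lfloor w/s\rfloor$ atoms with $s$ regular members each. Keep as many old atoms as possible, with their remaining regular members. Spread the leftover points evenly.
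3. At other anchors, put newcomers in any atom.
4. Run SCA with range $[\ell,u]$ on the atoms, each located at its anchor. Give every point the label and center of its atom.

### 5.1 Theoretical Results

**Theorem 6.** *Suppose $X$ is $I$-feasible after each batch. For some $C=\operatorname{poly}(U/(\eta L))$, BDCA maintains an $I^+$-clustering that is $C$-dominated by $I$, with amortized $C$ reassignments.*

*Proof.* For $L<\eta^{-3}$, this follows from Theorem 5. Otherwise each anchor has at least $1/\eta$ atoms, so all atom sizes lie in $[(1-\eta)s,(1+3\eta)s]$. A union of between $\ell-1$ and $u+1$ atoms therefore has size in $I^+$.

**Step 1: Transferring the benchmark to atoms.** Fix $r$ and a clustering attaining $\beta=\beta_I(X,r)$. Call $x$ *good* if both $x$ and at least half of its cluster are within $r$ of the center. At most $2\beta$ points are bad. A good point has $r_{16a}(x)\le2r$, so its anchor is within $800r$ of it.

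Call an atom or a cluster *spoiled* if more than an $\eta$ fraction of it is bad. There are $O(\beta/(\eta s))$ spoiled atoms and clusters. Discard every bad point whose atom and cluster are both unspoiled. Each atom and each cluster keeps at least a $1-\eta$ fraction of its points.

Let each atom spread one unit of mass evenly over its remaining points. Every cluster receives mass in $[\ell,u]$. By integrality of bipartite flows, there is an $[\ell,u]$-clustering of the atoms that uses only atom–cluster pairs of positive mass. In particular, the input to SCA is feasible.

An unspoiled atom assigned to an unspoiled cluster shares a good point with it. So the atom is within $801r$ of the center. Hence
$$\beta_{[\ell,u]}(\text{atoms},801r)=O\big(u\beta/(\eta s)\big).$$

**Step 2: Cost.** Let $C'$ be the bound from Theorem 5. A point farther than $(800+801C')r$ from its center is bad, or belongs to an atom farther than $801C'r$ from its center. The number of such points is at most $2\beta+2sC'\cdot O(u\beta/(\eta s))$. This proves domination.

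**Step 3: Reassignments.** Repacking after $z>\eta s$ changes moves $O(z+s)=O(z/\eta)$ points. It creates or removes $O(z/(\eta s))$ atoms. Atoms lost with their anchor are charged to their creation. Each atom update causes amortized $C'$ reassignments of atoms, each with at most $2s$ points. By Lemma 4, the total is amortized $O(C'/\eta)$. □

We next let the size bounds follow the current $n$.

**Theorem 7.** *Let $\alpha\ge1$ and $0<\varepsilon<1$. There is a deterministic algorithm with amortized $\operatorname{poly}(\alpha/\varepsilon)$ reassignments and the following guarantee. Whenever $n\ge130\alpha k/\varepsilon$, it has exactly $k$ clusters, with sizes in*
$$\Big[(1-\varepsilon)\frac n{\alpha k},\ (1+\varepsilon)\frac{\alpha n}k\Big],\tag{5}$$
*and its cost is at most $\operatorname{poly}(\alpha/\varepsilon)\,W^*$ for all $p\in[1,\infty]$ simultaneously. Its amortized update time is polynomial.*

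*Proof.* Set $1/\eta=\lceil64/\varepsilon\rceil$. Start an *epoch* whenever $n\ge130\alpha k/\varepsilon$ and no epoch is running. An epoch that starts with $n_0$ points lasts while $|n-n_0|\le\eta n_0$. It uses a fresh copy of BDCA with range
$$I_0=\big[\lfloor(1-\eta)n_0/(\alpha k)\rfloor,\ \lceil(1+\eta)\alpha n_0/k\rceil\big].$$
Throughout the epoch, $\phi^*$ is an $I_0$-clustering. Also $U/L=O(\alpha^2)$.

Define $I_{q+1}=I_q^+$. Since $n_0\ge2\alpha k/\eta$, the ranges $I_0,\dots,I_4$ have lower ends at least $1/\eta$. They all lie in $[(1-31\eta)n/(\alpha k),(1+64\eta)\alpha n/k]$, and hence in (5). Theorem 6 and (1) give the size and cost bounds.

Every completed epoch contains at least $\eta n_0$ updates, which pay for its $n_0$ initial insertions. For the last epoch, $n_0$ is at most the total number of updates. Outside epochs we reassign nothing. Every rule used above takes polynomial time. □

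## 6 Boosted Dynamic Clustering Algorithm (BOOST)

Fix a finite $p$. Suppose an offline algorithm, given a feasible range, returns $k$ clusters of cost at most $\lambda\ge1$ times the optimum for that range. It may violate the range by a factor $1\pm\varepsilon/10$.

BOOST improves the output of BDCA separately at different distance scales. The improvements may conflict, so we use them only to give each point a *virtual location* $\nu(x)$. A second copy of BDCA then clusters the virtual locations at negligible cost.

We work within one epoch, with the ranges $I_0,\dots,I_4$ above. In this section, constants may depend on $\alpha$, $\varepsilon$ and $p$. We choose large integers $G\ge4$ and $Q$, put $B=G^{4Q}$, and then choose a small $\sigma<1/4$.

**Records:** Let $A$ be the clustering maintained by BDCA with range $I_0$, and let $e(x)=d(x,A(x))$. Then $W(A)=O(W^*)$. We regard a change of $A(x)$ as deleting the *record* of $x$ and inserting a new one. Thus $A(x)$ and $e(x)$ are fixed for each record, and there are amortized $O(1)$ record updates. The *weight* of a set of records is $\sum e(x)^p$.

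**Gaps:** For $j\in\mathbb Z$, divide the *zone* $[B^j,B^{j+1})$ into $Q$ bands of the form $[\theta/G^2,G^2\theta)$. A record belongs to the zone and band containing $e(x)$. The *gap* of zone $j$ is a band of least weight, and $\theta_j$ denotes its value of $\theta$.

Let $N_j$ be the number of records in zones $j-1,j,j+1$ when the gap is chosen. Choose it again once these zones have received more than $\sigma N_j$ record updates. Then *renew* all their records, by deleting and reinserting them. Renewals count as record updates for every purpose except triggering gap choices. They multiply the number of record updates by $O(1/\sigma)$.

Between consecutive gaps lies the *window*
$$Z_j=\{x:G^2\theta_j\le e(x)<\theta_{j+1}/G^2\}.$$

**Plans:** We use the following averaging fact. Given numbers $\delta(x)\ge0$ and disjoint intervals of the form $[v,Gv]$, one can pick a value $t$ in each interval so that
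$$\sum_t t^p\,\#\{x:\delta(x)>t\}\le\frac1{\ln G}\sum_x\delta(x)^p.\tag{6}$$
Indeed, the integral of $t^p\#\{\delta>t\}$ against $dt/t$ is $\frac1p\sum_x\delta(x)^p$, and each interval has measure $\ln G$.

To compute a *plan* for window $j$, form an instance $X_j$ of all current records. Those in $Z_j$ keep their locations, and every other $x$ is placed at $A(x)$. Run the offline algorithm on $X_j$ with range $I_2$. Let $\pi_j$ be the cheaper of its output and $A$ on this instance. Then $\pi_j$ is an $I_3$-clustering.

Let $c_j(x)$ be the distance that $x$ pays under $\pi_j$ in $X_j$, and let $W_j=\|c_j\|_p$. If $E_j$ is the weight of $Z_j$ at this time, then $W_j^p\le E_j$. So $\delta_j(x)=d(A(x),\pi_j(x))$ satisfies $\sum_x\delta_j(x)^p\le2^pE_j$. By (6), choose $\tau_j\in[\theta_j,G\theta_j]$ and $T_j\in[\theta_{j+1}/G,\theta_{j+1}]$ with
$$\tau_j^p\,\#\{\delta_j>\tau_j\}+T_j^p\,\#\{\delta_j>T_j\}\le2^pE_j/\ln G.\tag{7}$$
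The plan *moves* the records in $M_j=\{x:\tau_j<\delta_j(x)\le T_j\}$. Note that $|M_j|\le2^pB^{2p}|Z_j|$.

Plans are held by *classes* $i=0,\dots,\lceil\log_2 2n_0\rceil$. A window is *served* if some class holds a plan for it. The plan of the largest such class is *in force*.

**Algorithm 3** BOOST, after each update

1. Update $A$ and the gaps.
2. *Refresh* each class $i$ for which more than $\sigma2^i$ record updates have occurred since its last refresh. It discards its plans and computes plans for the three largest $j$ with $2^{i-1}\le|Z_j|\le2^{i+2}$, or for all such $j$ if there are fewer.
3. Set $\nu(x)=\pi_j(x)$ for the largest $j$ whose plan in force moves $x$. If there is none, set $\nu(x)=A(x)$.
4. Pass the changes of $\nu(X)$ to a second copy of BDCA with range $I_3$. Give $x$ the label and center of $\nu(x)$.

### 6.1 Theoretical Results

**Theorem 8.** *Let $1\le p<\infty$. Whenever $n\ge130\alpha k/\varepsilon$, BOOST has exactly $k$ clusters, with sizes in (5) and cost at most $(1+\varepsilon)\lambda W^*$. It makes amortized $O_{\alpha,\varepsilon,p}(\log n_{\max})$ reassignments, where $n_{\max}$ is the largest size of $X$ so far. Apart from $O(\log n)$ offline calls per update, it is deterministic and takes amortized polynomial time.*

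*Proof.* The output is an $I_4$-clustering, so its sizes lie in (5).

Refreshing class $i$ changes the plan in force for at most six windows. The plans involved belong to classes at most $i$, so $O(2^i)$ virtual locations change. Each class therefore causes amortized $O(1)$ changes. Theorem 6 gives the reassignment bound, and epochs are paid for as before.

For the cost, fix a time. Call a quantity *negligible* if it is at most $\omega(W^*)^p$, where $\omega$ can be made arbitrarily small by choosing $G,Q$ and then $\sigma$, in terms of $\alpha,\varepsilon,p$ alone. Sums involving plans range over the plans in force.

**Step 1: Outdated and unserved records.** When $\theta_j$ or $\theta_{j+1}$ is chosen again, all of $Z_j$ is renewed. This refreshes every class holding a plan for $j$. So a plan in force uses the current window boundaries.

Let $z_j$ count the record updates since that plan was computed. If it belongs to class $i$, then $z_j\le\sigma2^i\le4\sigma|Z_j|$. Hence
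$$\sum_jz_jB^{(j+2)p}\le4\sigma B^{2p}W(A)^p\tag{8}$$
is negligible. It follows that $\sum_jE_j=O(W(A)^p)$, so the sum of (7) over $j$ is negligible.

Call a record *active* if it belongs to a served window and was present when that window's plan was computed. Call it *idle* otherwise. Idle records of positive weight are of three kinds, and each kind has negligible weight.

*Case 1(a): Records newer than the plan for their window.* These are covered by (8).

*Case 1(b): Records in gaps.* The gap of zone $j$ weighs at most a $1/Q$ fraction of the zone, plus $2\sigma N_jB^{(j+1)p}$. Zones $j-1,j,j+1$ together weigh at least $N_jB^{(j-1)p}/2$. So all gaps weigh at most $(1/Q+12\sigma B^{2p})W(A)^p$.

*Case 1(c): Records in unserved windows.* Suppose $j$ is unserved and $2^i\le|Z_j|<2^{i+1}$. It was eligible at the last refresh of class $i$, so that class holds three larger windows. The largest, $j^*$, satisfies $j^*\ge j+3$ and $2^{i-2}\le|Z_{j^*}|<2^{i+3}$. All such windows $j$ together weigh at most $2^{i+2}B^{(j^*-1)p}$. This is at most $16/B$ times the weight of $Z_{j^*}$. A window is $j^*$ for at most five classes, so the total is at most $80W(A)^p/B$.

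**Step 2: Distances to the virtual locations.** Let $c(x)$ be the largest $c_j(x)$ over the plans computed while $x$ was present, or zero if there is none. We claim that
$$d(x,\nu(x))\le(1+3/G)\,c(x)+e(x)\mathbf 1[x\text{ idle}].\tag{9}$$
If an idle record is moved by plan $j$, then $x\notin Z_j$ and $c_j(x)=\delta_j(x)$. So (9) holds for idle records by the triangle inequality.

Let $x\in Z_i$ be active, and let $j$ be the largest window that moves it.

- If $j=i$, then $d(x,\nu(x))=c_i(x)$.
- If $j>i$, then $c_j(x)=\delta_j(x)>G^2e(x)$, and $d(x,\nu(x))\le e(x)+c_j(x)$.
- If $j<i$ or $x$ is unmoved, then $d(x,\nu(x))\le e(x)+\theta_i\le(1+G^{-2})e(x)$. Since $x\notin M_i$, either $\delta_i(x)\le e(x)/G$ or $\delta_i(x)>Ge(x)$. Hence $c_i(x)\ge(1-1/G)e(x)$.

Each case gives (9).

**Step 3: The virtual locations are cheap to cluster.** Suppose $2\tau_j\le r<T_j$ for a served $j$. Consider a surviving record of plan $j$ that has $\delta_j(x)\le T_j$ and is moved by no larger window. If it is in $M_j$, then $\nu(x)=\pi_j(x)$. Otherwise $d(\nu(x),\pi_j(x))\le\theta_j+\tau_j\le r$. Using $\pi_j$ and Claim 1,
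$$\beta_{I_3}(\nu(X),r)\le\#\{\delta_j>T_j\}+z_j+\sum_{i:\,2\tau_i>r}|M_i|.$$
For any other $r$, each served $i$ has $T_i\le r$ or $2\tau_i>r$. Then the clustering $A$ shows that the last sum alone is an upper bound. Integrating,
$$\Psi_{I_3}(\nu(X))\le\sum_j\Big((2\tau_j)^p|M_j|+T_j^p\big(\#\{\delta_j>T_j\}+z_j\big)\Big).$$
This is negligible by (7) and (8). By (1), so is the $p$-th power of the cost of the second copy of BDCA.

**Step 4: The plans together are nearly optimal.** Let $\delta(x)=d(A(x),\phi^*(x))$, so that $\|\delta\|_p=O(W^*)$. By (6), choose $b_j\in[\theta_j,G\theta_j]$ for all $j\in\mathbb Z$ such that $\sum_jb_j^p\#\{\delta>b_j\}$ is negligible.

For a served $j$, define an instance $Y_j$ on the records of $X_j$. Place $x$ at $\phi^*(x)$ if it still exists and $b_j<\delta(x)\le b_{j+1}$. Otherwise place it at $A(x)$. Then
$$\beta_{I_1}(Y_j,r)\le\begin{cases}\#\{\delta>b_j\},&r<b_j,\\ \#\{\delta>b_{j+1}\}+z_j,&b_j\le r<b_{j+1},\\ 0,&r\ge b_{j+1}.\end{cases}$$
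The first and third bounds use $A$ as it was when the plan was computed. The second uses $\phi^*$ and Claim 1. With (8), it follows that $\sum_j\Psi_{I_1}(Y_j)$ is negligible.

Let $D_j$ be the $p$-norm of the distances between corresponding points of $X_j$ and $Y_j$. Apply Theorem 6 to $Y_j$ as a single batch, and use the resulting $I_2$-clustering on $X_j$. By (1) and the offline guarantee,
$$W_j\le\lambda\Big(D_j+\big(C^{p+1}\Psi_{I_1}(Y_j)\big)^{1/p}\Big).\tag{10}$$

We bound $\sum_jD_j^p$ record by record.

- Deleted records contribute a negligible amount, by (8).
- An idle record lies at $A(x)$ in every $X_j$ containing it. It contributes at most $\delta(x)^p\le(d(x,\phi^*(x))+e(x))^p$.
- An active $x\in Z_i$ with $b_i<\delta(x)\le b_{i+1}$ contributes exactly $d(x,\phi^*(x))^p$.
- For any other active record, $e(x)$ and $\delta(x)$ differ by a factor of at least $G$. It contributes at most $(e(x)+\delta(x))^p\le\big((1+3/G)\,d(x,\phi^*(x))\big)^p$.

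Minkowski's inequality and (10) now give
$$\Big(\sum_jW_j^p\Big)^{1/p}\le\lambda(1+3/G+\omega')W^*,$$
where $\omega'$ can be made arbitrarily small. Since $\|c\|_p^p\le\sum_jW_j^p$, combining this with (9), Step 1 and Step 3 gives cost at most $(1+\varepsilon)\lambda W^*$. □

## 7 Lower Bounds and Discussion

The following examples show that the hypotheses are needed. They lie on the real line and count only label changes. They apply even if the algorithm knows all updates in advance. The use of a remote point follows the example in [16].

**Theorem 9.** *Consider an algorithm with $k\ge2$ clusters whose cost is always within a fixed factor $\lambda$ of the benchmark. Its amortized number of reassignments is:*

*(a) $\Omega(n/k)$, if the benchmark has only the upper bound $\lceil\alpha n/k\rceil$ with $\alpha\ge k/(k-1)$;*

*(b) $\Omega(\alpha)$, if the benchmark is $\alpha$-balanced with $\alpha\ge2$;*

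*(c) $\Omega_{\lambda,p}(k)$ for large $k$, if $p>1$ and both the benchmark and the algorithm are 1-balanced;*

*(d) $\Omega(1)$ even without deletions, if $\alpha=1$, $k$ is even, and the algorithm obeys (5) with $\varepsilon\le1/4$.*

*Proof.* Place $g$ points at each of $1,\dots,k$, with $g$ large. Whenever this configuration occurs, the optimum is zero, so the clusters must be these $k$ groups. Let $D$ be a sufficiently remote location.

**Case (a):** Insert one point at $D$. The benchmark can isolate it, at a cost independent of $D$. So the algorithm must isolate it too, which relabels the $g$ previous holders of its label. Delete the point and repeat.

**Case (b):** Do the same with $\lceil2g/\alpha\rceil$ points at $D$. An $\alpha$-balanced clustering can isolate them and merge two old groups. So $g$ points are relabeled every $O(g/\alpha)$ updates.

**Case (c):** Name each cluster after its location. Delete a point at $k$ and insert one at $1$. Shifting one point along each unit interval shows that $W^*\le(k-1)^{1/p}$.

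Suppose $z<k$ points are relabeled. Then at most $z+1$ points have a label different from their location. For each $i<k$, the exact sizes force some point located in $[1,i]$ to have a label above $i$. So these displacements sum to at least $k-1$.

Pair each displaced point with a distinct undisplaced point of its cluster, which is possible for $g\ge2k$. One point of each pair pays at least half the displacement. The cost is therefore at least $(k-1)/(2(z+1)^{1-1/p})$. Hence $z+1\ge(k-1)/(2\lambda)^{1/(1-1/p)}$. Undo the two updates and repeat.

**Case (d):** Insert $kg$ points at $D$. No cluster may mix old and new points, and each has at least $3g/2$ points. So the old points use at most $2k/3$ labels, and at least $kg/3$ of them are relabeled. □

**Discussion:** Part (a) explains why Definition 2 bounds sizes from both sides. With the one-sided capacity of [14], the uniform case $\alpha=1$ admits constant reassignments, given slack $\varepsilon$. Already at $\alpha=k/(k-1)$, the requirement rises to $\Omega(n/k)$, however much slack the algorithm receives. Part (d) shows that Theorem 7 is optimal up to its constants.

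## 8 Conclusion

Exactly $k$ nearly balanced clusters can be maintained under arbitrary insertions and deletions, in any metric space, with a constant ratio and constant amortized reassignments. Logarithmically many reassignments suffice to approach any offline ratio for $k$-median or $k$-means.

Our constants are large. They are polynomial in $\alpha/\varepsilon$ in Theorem 7, and exponential in a polynomial of $\alpha/\varepsilon$ in Theorem 8. We have not optimized the update time or evaluated the algorithms empirically. It remains open whether the factor $\log n$ in Theorem 8 can be removed, and whether the amortized bounds can be made worst-case.
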